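# Chains of arrowhead matrices with 3×3 blocks make completely positive completion universal and undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial matrix whose specification graph is a forest has a completely positive completion as soon as its specified blocks are completely positive. We study the next case, chordal patterns with blocks of order three. Our matrices are chains, made of a finite root followed by $N$ copies of a stage, and we ask for exact completability for every $N$. We construct one rational stage with the following property: every compact convex set, of any dimension, is the set of parameters for which some affinely parametrized root meets this requirement. The compact sets obtained from rational roots are exactly those cut out by a computable list of rational linear inequalities. Hence completability for every $N$ is undecidable. The same holds for exactness, for every $N$, of the sparse relaxation of a completely positive program of this shape. The patterns are glued from arrowhead matrices of order four and width one.

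## 1 Introduction

This paper deals with completely positive matrix completion. Some entries of a symmetric matrix are prescribed, and one asks whether the others can be chosen so that the matrix equals $\mathsf B\mathsf B^{\mathsf T}$ with $\mathsf B$ entrywise nonnegative.

The positive semidefinite version is well understood. On a chordal pattern it suffices to inspect the fully specified blocks [12], and this fact underlies the use of sparsity in semidefinite optimization [8]. For the completely positive cone, the same test is valid only on block-clique patterns [7], which were used for optimization in [15]. Two-stage problems lead to arrowhead patterns, which are chordal but in general not block-clique [9]. For arrowheads of width one, Gabl [10] derived sufficient conditions for completability from linear equations satisfied by the blocks. He also turned them into certificates of exactness for sparse relaxations.

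Behind these works lies the question of what the right conditions are beyond the block-clique case. For one finite pattern, such conditions exist by quantifier elimination, and a numerical method is given in [18]. The theorems of [7, 12] are useful because they are uniform: one test settles any number of blocks. We ask for a very weak form of uniformity. Suppose that the same data are repeated over and over, as in a multistage problem with identical stages. Can one tell whether the matrix is completable for every number of stages?

We show that one cannot, already for blocks of order three. Moreover, the conditions that the stages impose on the initial data can describe any compact convex set.

Two obstacles are particular to this setting. First, consecutive stages share only two indices, so a rank-one factor of a completion passes just one ratio to the next stage. That number can hold one stack, whereas a Turing machine needs two. We therefore spread the machine over different factors, which communicate through the prescribed entries. Second, these entries must be the same in all stages, although the computation is not periodic. We achieve this by hiding the computation from all prescribed entries.

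Earlier negative results concern finite problems. Membership in the completely positive cone is NP-hard [6], and from order five on this cone is not a spectrahedral shadow [2]. Box-constrained quadratic optimization is polynomial on forests and strongly NP-hard at treewidth two [5]. The closest precedent for our theorem comes from symbolic dynamics. Chazottes, Gambaudo, Hochman and Ugalde [4] obtained every effective convex set as an image of a face of a set of marginals of shift-invariant measures on $\mathbb Z^2$. That result needs two lattice dimensions and a window that depends on the set. In one dimension, consistent marginals always extend [4, 11].

We borrow several ideas. Forcing linear and complementarity equations on all factors of a completely positive matrix goes back to Burer [3]. Storing a stack in a Cantor set is standard in the theory of computation by dynamical systems [16]. The hiding uses additive secret sharing, in the manner of the private circuits of Ishai, Sahai and Wagner [14]. The step from effective to arbitrary convex sets uses a variant of the universal convex set of Grząślewicz [13].

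### 1.1 Notation and preliminaries

We write $[l:k]=\{l,\dots,k\}$. All partial matrices are symmetric and have a specified diagonal. The specification graph has an edge for each specified off-diagonal entry, and the *blocks* are the principal submatrices on its maximal cliques. A finite partial matrix is *completable* if it has a completely positive completion. An infinite one is completable if all its finite principal submatrices are.

For a finite graph $G$, let $\mathcal{CCP}_G$ be the cone of completable partial matrices. Let $\mathcal{PCP}_G$ be the larger cone of those with completely positive blocks. The cone $\mathcal{CCP}_G$ is closed, as shown in the proof of [10, Theorem 5]. By Carathéodory's theorem it is semialgebraic, with a description over $\mathbb Q$ that can be computed from $G$. First-order statements about such sets are decidable [17].

A compact convex set in $\mathbb R^d$, $d\ge1$, is *effective* if it is the intersection of rational closed half-spaces listed by some program.

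**Lemma 1.** *Let $\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$ be compact semialgebraic subsets of $\mathbb R^d$ whose descriptions over $\mathbb Q$ are listed by a program. Then $\operatorname{conv}\bigcap_n\mathcal F_n$ is effective.*

*Proof.* List all rational closed half-spaces that contain some $\mathcal F_n$. Each contains the compact set $\mathcal C=\operatorname{conv}\bigcap_n\mathcal F_n$. A point outside $\mathcal C$ is missed by a rational closed half-space that has $\mathcal C$ in its interior. By compactness this half-space contains some $\mathcal F_n$, so it is listed. ∎

### 1.2 Chains of partial matrices

A *root* $\mathsf R$ is a finite partial matrix with two distinguished indices, the head and the exit. A *stage* $\mathsf S$ has a head, an entry and an exit. We require that the $2\times2$ submatrices formed by a head and an entry or exit are specified and all equal.

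The *chain* $\mathsf R\mathsf S^N$ consists of $\mathsf R$ and $N$ copies of $\mathsf S$. All heads are identified, and the exit of each part is identified with the entry of the next. Entries that lie in no part are unspecified.

An *affine root* $\mathsf R(\mathbf v)$ has a fixed pattern and entries that are affine functions of $\mathbf v\in\mathbb R^d$. It is *rational* if these functions have rational coefficients. Our object of study is the closed convex set
$$
\mathcal C(\mathsf R,\mathsf S)=\{\mathbf v\in\mathbb R^d:\ \mathsf R(\mathbf v)\mathsf S^N\text{ is completable for every }N\}.
$$

### Contribution and outline

Section 2 translates completion on certain chordal patterns with blocks of order three into a moment problem on a tree. Section 3 shows how to prescribe the probability of an event without fixing anything else about the underlying distribution. Section 4 proves the main result, Theorem 8: for one fixed rational stage, the sets $\mathcal C(\mathsf R,\mathsf S)$ include all compact convex sets, and the compact sets given by rational roots are exactly the effective ones. Section 5 discusses undecidability, the minimality of the block order, and a finite counterpart. Section 6 applies the theorem to sparse relaxations.

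## 2 Partial matrices glued from arrowheads

A *network* is a finite or countable tree whose vertices are real variables, called *registers*. Each register $u$ has a rational interval $[\alpha_u,\beta_u]\subseteq\mathbb R_+$, which is $[0,1]$ unless stated otherwise. Each edge $uz$ carries one of two equations with rational coefficients:
$$
\text{a link: }\ z=\lambda u+\mu,\qquad\qquad \text{a switch: }\ (z-\lambda u)(\mu u-z)=0,\quad 0<\lambda<\mu .
$$
A *solution* gives each register a value in its interval so that all these equations hold.

By *moment data* we mean a linear functional $\mathcal L$ on the span of the monomials $1,u,u^2,uz$, where $u$ runs over the registers and $uz$ over the edges. We require $\mathcal L(1)=1$. We also require that $\mathcal L$ vanishes on $(z-\lambda u-\mu)^2$ for each link and on $(z-\lambda u)(\mu u-z)$ for each switch. A *realization* of $\mathcal L$ is a random solution whose expectations agree with $\mathcal L$.

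The data define a partial matrix $\mathsf M(\mathcal L)$. Its indices stand for affine functions of the registers:

- the head $h$ stands for the constant $1$ and is adjacent to every register;
- each register is an index, adjacent to its neighbours in the tree;
- each register $u$ has two slack indices $u-\alpha_u$ and $\beta_u-u$, adjacent to $h$ and $u$;
- each switch $uz$ has two slack indices $z-\lambda u$ and $\mu u-z$, adjacent to $u$ and $z$.

For equal or adjacent indices $p,q$ we set $\mathsf M(\mathcal L)_{pq}=\mathcal L(pq)$.

The graph can be grown from one edge by repeatedly joining a new vertex to both ends of an existing edge. It is therefore chordal, and all blocks have order three. Each pair of slack indices forms, with its two neighbours, an arrowhead matrix of order four and width one. This is the pattern $G^2_{2,1}$ of [10].

**Proposition 2.** *The partial matrix $\mathsf M(\mathcal L)$ is completable if and only if $\mathcal L$ has a realization.*

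*Proof.* A realization turns every index into a bounded nonnegative random variable. The second-moment matrix of finitely many such variables is completely positive.

For the converse, first let the network be finite, and let $\sum_l\mathbf x^l(\mathbf x^l)^{\mathsf T}$ be a completion with all $\mathbf x^l\ge0$. Consider the equation of a link, or the equation defining a slack index, homogenized with $h$. Its coefficient vector $\mathbf a$ is supported on one block, and the quadratic form of that block vanishes at $\mathbf a$. Thus $\sum_l(\mathbf a^{\mathsf T}\mathbf x^l)^2=0$, and every factor satisfies the equation.

For the two slack indices $p,q$ of a switch, this gives
$$
\sum_l x^l_px^l_q=\mathcal L\big((z-\lambda u)(\mu u-z)\big)=0 .
$$
All terms are nonnegative, so every factor satisfies the switch equation. Also $\alpha_ux^l_h\le x^l_u\le\beta_ux^l_h$, so a factor with $x_h^l=0$ vanishes. Choosing $\mathbf x^l/x^l_h$ with probability $(x^l_h)^2$ gives a realization.

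For an infinite network, consider the probability measures on the compact space $\prod_u[\alpha_u,\beta_u]$ that realize $\mathcal L$ on a given finite subtree. They form a nonempty weakly compact set. These sets decrease as the subtree grows, so they have a common point. ∎

**Example 1.** The classical non-completable arrowhead matrix ([1, Example 2.23], [10, Example 1]) is
$$
\begin{bmatrix}6&3&0&3\\3&6&3&0\\0&3&2&*\\3&0&*&2\end{bmatrix}.
$$
If the first two indices are $u$ and $z$, the other two are forced to be $(2z-u)/3$ and $(2u-z)/3$. The missing entry must then be $-1$. A switch is the borderline case, in which the forced entry is $0$.

A switch offers a choice between two multiplications. Two switches can be combined to offer a choice between two additions.

**Lemma 3.** *For rational $\delta\in(0,1]$ there is a network, called an adder, which is a path between registers $a,a'\in[0,1]$ and has the following properties. Values of $a,a'$ extend to a solution if and only if $a'=a+\delta\epsilon$ with $\epsilon\in\{0,1\}$. In that case each register of the path equals $\phi(\epsilon)+\psi(\epsilon)a$, for fixed rational-valued functions $\phi,\psi$.*

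*Proof.* Put $c=3\delta/2$. Take inner registers $u_1,\dots,u_4\in[0,15]$ with
$$
u_1=a+1,\quad u_2\in\{u_1,3u_1\},\quad u_3=u_2+c,\quad u_4\in\{u_3,3u_3\},\quad a'=(u_4-3-c)/3 .
$$
The multipliers $(3,1)$ give $a'=a$, and $(1,3)$ give $a'=a+\delta$. The multipliers $(1,1)$ give $a'=(a-2)/3<0$, and $(3,3)$ give $a'=3a+2+\delta>1$. So these last two choices are excluded. ∎

Put $\delta_j=2\cdot3^{-j}$. For a finite or infinite binary string $\xi$, let $\langle\xi\rangle=\sum_j\delta_j\xi_j$. A number $a$ *begins with* a word $\eta$ of length $m$ if $a-\langle\eta\rangle\in[0,3^{-m}]$. For fixed $m$ these $2^m$ intervals are disjoint. They are the intervals in the construction of the Cantor set.

For $a\in[0,1]$, the words with which $a$ begins are the prefixes of one finite or infinite string. Let $\operatorname{dig}(a)$ be this string, continued by zeros if it is finite. Then
$$
\operatorname{dig}\big(\langle\eta\rangle+3^{-|\eta|}a\big)=\eta\operatorname{dig}(a)\qquad\text{for all } a\in[0,1]. \tag{1}
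$$

Let $A$ be a register and $I\subseteq[1:m]$. The *branch* $(A,m,I)$ is a path of $m$ adders descending from $A$. There is one adder for each increment $\delta_j$, $j\in[1:m]$, and those with $j\notin I$ come first. The last register has the interval $[0,3^{-m}]$. Let $A_I$ be the register reached after the adders with $j\notin I$. Different branches at $A$ share only $A$.

**Lemma 4.**

*a) In every solution of the branch, $A$ begins with a word $\xi_1\dots\xi_m$, and $A_I=A-\sum_{j\in[1:m]\setminus I}\delta_j\xi_j$.*

*b) If $\xi$ is a random infinite string, then $A=\langle\xi\rangle$ extends to a random solution. Its moment data depend only on the joint laws of triples of digits of $\xi$.*

*Proof.* By Lemma 3, $A=\sum_{j\le m}\delta_j\epsilon_j+\rho$ with bits $\epsilon_j$ and $\rho\in[0,3^{-m}]$. This proves a).

For b), take $\epsilon_j=\xi_j$. The lower end $a$ of adder $j$ is linear in the digits. A product of at most two registers of that adder is a polynomial of degree at most two in $a$, with coefficients depending only on $\xi_j$. It is thus an absolutely convergent series of monomials of degree at most three in the digits. ∎

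If the digits of $\tau$ are pairwise independent fair bits, then
$$
\mathbb E\langle\tau\rangle=\tfrac12,\qquad \mathbb E\langle\tau\rangle^2=\tfrac38 . \tag{2}
$$
Hence the data in Lemma 4 b) are rational and computable whenever $\xi$ is a finite word with a given rational law, followed by an independent string $\tau$ of this kind.

## 3 A test that reveals only its outcome

To *share* a bit $s$, called a secret, choose four bits uniformly at random subject to their sum being $s$ modulo 2. Any three of these *shares* are independent fair bits, whatever $s$ is. Different secrets are shared independently.

A *format* divides the positions of an infinite string into consecutive groups and says how each is filled. It may refer to one public bit $\pi$. Each group is of one of two kinds:

- a single position, filled with $0$ or with $\pi$;
- four positions, filled with the shares of a secret of their own, or with these shares multiplied by $\pi$.

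The first $m$ positions form a union of groups, called the *window*. Beyond the window there are only unmultiplied shares.

A *setting* fixes $\pi$ and all secrets, and thereby defines a random *masked string* $\xi$. The *value* of a group, in any string, is the sum of its digits modulo 2. In a masked string the values are determined by the setting.

**Theorem 5.** *Fix a format and a Boolean function $f$ of the values of the groups in the window. Call $(\pi,o)$ attainable if some setting with public bit $\pi$ gives $f=o$. One can construct a finite network with a register $A$, and rational moment data $\mathcal L_{\pi,o}$ for each attainable pair, such that:*

*a) For every setting, $A=\langle\xi\rangle$ extends, with additional randomness, to a realization of $\mathcal L_{\pi,f(\xi)}$.*

*b) If the real numbers $\nu_{\pi,o}$ sum to one, then every realization of $\sum\nu_{\pi,o}\mathcal L_{\pi,o}$ satisfies*
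$$
\mathbb P\big(f(\operatorname{dig}(A))=1\big)=\sum\nu_{\pi,o}\,o .
$$

The point of a) is that the data depend on the secrets only through the outcome of $f$.

*Proof.* Write $f$ as a multilinear polynomial over $\mathbb F_2$ in the group values, and replace each value by the sum of its digits. This gives $f=P_1+\dots+P_L$, where each monomial $P_l$ contains at most one digit of each group.

Introduce a bit $o$ and put $P_0=o$. Introduce also a binary matrix $\mathsf D$ with rows $0,\dots,L$ and four columns, subject to
$$
\text{row } l \text{ sums to } P_l \text{ for each } l,\qquad \text{each column sums to } 0 \pmod 2. \tag{3}
$$
These constraints can be satisfied if and only if $o=f$.

Each constraint involves a set of bits, its *scope*. A scope is either a column, or a row together with the variables of its monomial. For each constraint and each assignment $\alpha$ of its scope that satisfies it, introduce an indicator bit $e_\alpha$. Impose the real linear equations
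$$
\sum_\alpha e_\alpha=1,\qquad b=\sum_\alpha\alpha(b)\,e_\alpha\quad\text{for each bit } b \text{ of the scope}. \tag{4}
$$
For binary variables, (4) implies (3). Conversely, if (3) holds, then (4) holds when $e_\alpha$ indicates that the scope has the assignment $\alpha$.

Let $\eta$ be the word consisting of $o$, the entries of $\mathsf D$ and all indicators, and let $m'$ be its length. The network has a register $B$, which is meant to equal $\langle\eta\xi\rangle$. Join $B$ to $A$ by the branch $(B,m',\emptyset)$ and a link setting the last register of that branch equal to $3^{-m'}A$. Then attach the branches $(B,m'+m,I)$ for all $I$ with $|I|\le2$.

*Proof of a).* Fix a setting and put $o=f(\xi)$. Given the shares, choose $\mathsf D$ uniformly among the solutions of (3), and set the indicators accordingly. By Lemma 4 b), it suffices to show that the joint law of any three digits of $\eta\xi$ depends only on $(\pi,o)$.

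Each of the three digits is a digit of $\xi$, a function of a row scope, or a function of a column. At most three columns occur in the last way, so we can choose a fourth. Let $\mathsf D'$ be $\mathsf D$ with that column deleted.

For any values of the shares, deletion is a bijection from the solutions of (3) onto the three-column matrices with zero column sums. Indeed, the row sums determine the deleted column, and its sum is $\sum_{l=0}^LP_l=0$. So $\mathsf D'$ has a fixed uniform law and is independent of the shares.

Row $l$ of $\mathsf D$ is a function of $\mathsf D'$ and $P_l$. Consequently, the three digits are a fixed function of $\pi$, $o$, $\mathsf D'$ and at most three shares of each secret. These shares are independent fair bits in every setting. This proves the claim and defines $\mathcal L_{\pi,o}$. The data are rational by the remark after (2).

*Proof of b).* In any solution, (1) gives $\operatorname{dig}(B)=\eta\operatorname{dig}(A)$ for some word $\eta$. Let $\epsilon_1,\dots,\epsilon_{m'+m}$ be the first digits of $B$. By Lemma 4 a), the branches of length $m'+m$ satisfy
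$$
B_{\{i\}}-B_\emptyset=\delta_i\epsilon_i,\qquad B_{\{i,j\}}^2-B_{\{i\}}^2-B_{\{j\}}^2+B_\emptyset^2=2\delta_i\delta_j\epsilon_i\epsilon_j\quad(i\ne j).
$$
So, in any random solution, the expectation of a polynomial of degree at most two in these digits is a fixed linear function of the moment data. In a realization of $\sum\nu_{\pi,o}\mathcal L_{\pi,o}$, it therefore equals the corresponding combination of its expectations in part a).

Apply this to the squared residuals of (4). They have expectation zero, so (4) holds almost surely, and $o=f(\operatorname{dig}(A))$. Applying it to the digit $o$ gives the assertion. ∎

We call this network a *test of $f$ at $A$*. If the format does not use $\pi$, we put $\pi=0$. A test *with probability $p$* then has the data $(1-p)\mathcal L_{0,0}+p\mathcal L_{0,1}$, where a term with coefficient zero is omitted.

## 4 A universality theorem for completion

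A *balanced system* has a finite alphabet $\Gamma$ with at least two letters and a finite set $\Omega$ of rules. Each rule has a left side in $\Gamma^2$ and a right side in $\Gamma^3$ or in $\Gamma$. It is called *growing* or *shrinking* accordingly. Different rules may have the same sides. The system also has nonempty proper subsets $E_1,\dots,E_r$ of $\Omega$, where $E_1$ is the set of growing rules.

A *run* consists of stacks $\sigma_t\in\Gamma^{\mathbb N}$ and rules $\omega_t$ for $t\ge0$. The stack $\sigma_t$ starts with the left side of $\omega_t$, and replacing this by the right side gives $\sigma_{t+1}$. A random run is *balanced* if
$$
\mathbb P(\omega_t\in E_j)=\tfrac12\qquad\text{for all } t \text{ and } j .
$$
A vector $\mathbf p\in\mathbb R^{\Gamma^n}$ is *viable* if it is the law of the first $n$ letters of $\sigma_0$ in some balanced random run.

**Proposition 6.** *For each balanced system there is a rational stage $\mathsf S$ with the following property. For each $n\ge1$ one can compute a rational affine root $\mathsf R(\mathbf p)$ such that $\mathcal C(\mathsf R,\mathsf S)$ is the set of viable vectors in $\mathbb R^{\Gamma^n}$. All chains are chordal with blocks of order three. These blocks are completely positive whenever $\mathbf p$ is a probability vector.*

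*Proof.* Fix $g$ and surjections from $\mathbb F_2^g$ onto $\Gamma$ and onto $\Omega$. A *cell* is a word of $K=4g$ digits, divided into $g$ groups of four. Through its group values, every cell names a letter and a rule. We write $\hat a$ for a cell obtained by sharing a name of $a$.

**The stage.** Its main registers are $X,Y,Z,Y',X'$, with entry $X$ and exit $X'$. Suppose that the rule $\omega$ replaces $a_1a_2$ by $b_1b_2b_3$, in which case $\pi=1$, or by $b_3$, in which case $\pi=0$. The registers are meant to hold the following masked strings, where $\tau$ encodes the rest of the stack:
$$
\begin{aligned}
X&:\quad \hat a_1\,\hat a_2\,\tau,\\
Y&:\quad \hat\omega\ 0^{K+1}\ \hat a_1\,\hat a_2\,\tau,\\
Z&:\quad \hat\omega\ 0^{3K+1}\ \tau,\\
Y'&:\quad \hat\omega\ \pi\ (\pi\hat b_1)(\pi\hat b_2)\,\hat b_3\,\tau,\\
X'&:\quad \hat b_1\hat b_2\hat b_3\,\tau\ \text{ if }\pi=1,\qquad \hat b_3\,\tau\ \text{ if }\pi=0 .
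\end{aligned}\tag{5}
$$
The formats of $Y,Z,Y'$ have window length $m=4K+1$. Put $\lambda=3^{-2K-1}$ and $\gamma=2/(1-3\lambda)$. We connect the main registers as follows.

1. Attach the branch $(Y,K,\emptyset)$ and the link $Y_\emptyset=\lambda X$.
2. Attach the branches $(Y,m,[1:K])$ and $(Y',m,[1:K])$, and the links $Y_{[1:K]}=Z$ and $Y'_{[1:K]}=Z$.
3. Attach the branch $(Y',K,\emptyset)$. Add registers $z,u\in[0,4]$ with links $z=3^KY'_\emptyset+\lambda\gamma$ and $u=X'+\gamma$, and the switch $z\in\{\lambda u,u/3\}$.

The result is a tree. By the choice of $\gamma$, item 3 says that
$$
3^KY'_\emptyset\in\big\{\lambda X',\ \tfrac23+\tfrac13X'\big\}. \tag{6}
$$

The strings (5) give a random solution, and its moment data depend only on $\pi$. For the branches this follows from Lemma 4 b). For the remaining edges in item 3 it follows from (2), applied to $X'$. We prescribe the average of the data for $\pi=0$ and $\pi=1$. Then we attach three kinds of tests.

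4. At $Y$, test with probability one that the last two cells of the window name the left side of the rule named by the first cell.
5. At $Z$, for each $j$, test with probability $\frac12$ that the first cell names a rule in $E_j$.
6. At $Y'$, let $\omega$ be the rule named by the first cell. Test that digit $K+1$ equals $1$ exactly if $\omega$ is growing, and that the window ends with cells naming the right side of $\omega$. Use the data $\frac12(\mathcal L_{0,1}+\mathcal L_{1,1})$.

Each test assigns to the register at which it is attached the moments already prescribed there.

**The root.** It has a register $X$, its exit. For each $\sigma\in\Gamma^n$ it has a test, with probability $p_\sigma$, that the first $n$ cells of $X$ name $\sigma$.

All entries and exits have the moments (2), so the parts can be glued. We assign the slack indices of a shared register to the earlier part. The infinite chain is then the partial matrix of a network. By Proposition 2, it remains to show that this network has a realization if and only if $\mathbf p$ is viable.

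**From a run to a realization.** Take a balanced random run with initial law $\mathbf p$. Given the run, share independently each letter of $\sigma_0$, each rule applied, and each letter written. Conditionally on the whole run, (5) then consists of masked strings with a fixed setting, in every stage. Extend them to the tests by Theorem 5 a).

In stage $t$, the conditional moment data of items 1–4 and 6 depend only on whether $\omega_t\in E_1$. Those of test $j$ in item 5 depend only on whether $\omega_t\in E_j$. Each of these events has probability $\frac12$, so averaging over the run gives the prescribed data. The same argument applies to the root.

**From a realization to a run.** Consider stage $t$. Let $\sigma_t$ be the stack named by the cells of $\operatorname{dig}(X)$, and let $\omega_t$ be the rule named by the first cell $\eta$ of $\operatorname{dig}(Y)$. Lemma 4 a) and (1) give three facts:

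- by item 1, $\operatorname{dig}(Y)=\eta\,0^{K+1}\operatorname{dig}(X)$;
- by item 2, the strings of $Y,Z,Y'$ agree outside the positions $K+1,\dots,m$;
- by (6), $\operatorname{dig}(Y')$ equals $\eta\,0^{2K+1}\operatorname{dig}(X')$ or $\eta\,1\operatorname{dig}(X')$, according to its digit $K+1$.

Now apply Theorem 5 b). By items 4 and 6, almost surely $\omega_t$ transforms $\sigma_t$ into $\sigma_{t+1}$. By item 5, the run is balanced. By the root tests, its initial law is $\mathbf p$.

Finally, each block lies in one test or in items 1–3 of one stage. If $\mathbf p$ is a probability vector, the data there are a convex combination of realizable data. Hence the block is completely positive. ∎

We next show that one balanced system can check any computable list of inequalities.

**Proposition 7.** *There is a balanced system with the following property. Given $d\ge1$ and a program listing finitely or infinitely many vectors $\mathbf c\in\mathbb Z^{[0:d]}$, one can compute $n$ and a rational affine map $\mathbf w\mapsto\mathbf p(\mathbf w)\in\mathbb R^{\Gamma^n}$ on the hyperplane $\sum_{i=0}^dw_i=1$ such that:*

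*a) $\mathbf p(\mathbf w)$ is a probability vector if and only if $\mathbf w\ge0$;*

*b) $\mathbf p(\mathbf w)$ is viable if and only if $\mathbf w\ge0$ and $\mathbf c^{\mathsf T}\mathbf w\ge0$ for all listed $\mathbf c$.*

*Proof.* **The machine.** We use a deterministic Turing machine with one two-way tape. Its head starts at position $0$ and moves at every step. Each state carries one of the commands *idle*, *clear*, *select*, *mix*, *check*. We write select$(i)$ for *select* issued at position $i$.

Choose the machine to be universal in the following sense. On an input describing a program that lists commands clear, select$(i)$, mix and check, it issues these commands in order and is idle at all other times. It does so by simulating the program, keeping position $0$ flagged, and walking to position $i$ when required.

**The rules.** The top letter of a stack is a control letter. It records the kind of the run, which never changes: *left*, *right*, *counter* or *ballast*. For the first three kinds it also records the machine state and the scanned symbol. These determine the next state, the symbol written and the move.

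A left run stores the left half of the tape below its control letter, nearest symbol first. If the head moves left, it pops the new scanned symbol. If the head moves right, it pushes the symbol written and guesses the new scanned symbol. Right runs are symmetric.

Only a finite part of the initial stack can be prescribed, so one letter carries a mark declaring everything below it blank. A push from a marked control letter passes the mark to the pushed letter. Popping a marked letter passes the mark to the control letter. A pop from a marked control letter ignores the letter removed, returns a blank and keeps the mark.

A counter run with label $i\in[0:d]$ stores the head position minus $i$. The sign is kept in the control letter. The absolute value is the depth of the mark, the control letter having depth zero. The label enters only through the initial stack. Each step is one push or one pop, and the new scanned symbol is always guessed.

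The control letter of a counter run holds two more bits $\beta,\chi$, initially zero. Each counter rule comes in four copies, indexed by free bits $\kappa,\kappa'$. The commands act as follows:

- *clear* sets $\beta$ and $\chi$ to $0$;
- *select* sets $\chi$ to $1$ if the stored integer is zero;
- *mix* keeps $\beta$ if $\kappa=0$, replaces it by $\chi$ if $\kappa=1$, and then sets $\chi$ to $0$.

In all other cases $\beta$ and $\chi$ are unchanged.

**The constraints.** We want the two sets of rules in each of the following pairs to have equal probability at every step. Here $s'$ is the new scanned symbol, $a$ runs over the tape alphabet, and $\beta,\chi$ are read before the step.
$$
\begin{array}{ll}
\{\text{left},\ s'=a\}, & \{\text{right},\ s'=a\};\\
\{\text{left},\ s'=a\}, & \{\text{counter},\ s'=a\};\\
\{\text{counter},\ \beta=1,\ \kappa=0\}, & \{\text{counter},\ \beta=1,\ \kappa=1\};\\
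\{\text{counter},\ \chi=1,\ \kappa=0\}, & \{\text{counter},\ \chi=1,\ \kappa=1\};\\
\{\text{counter},\ \text{check},\ \beta=0\}, & \{\text{counter},\ \text{check},\ \beta=1,\ \kappa'=1\}.
\end{array}\tag{7}
$$

Ballast runs bring these requirements into balanced form. They may push or pop at will, and their rules carry one free bit for each pair in (7). To both sets of a pair, add the ballast rules in which its bit is $1$. The resulting sets are $E_2,\dots,E_r$.

Balance implies the equalities for (7). Conversely, suppose that these equalities hold and that ballast runs have probability $\frac12$. Then every set of other rules has probability at most $\frac12$. So the ballast moves and bits can be drawn so as to raise the probability of each $E_j$, including $E_1$, to exactly $\frac12$.

**The initial law.** Pad the initial stacks to a common length $n$. Give probability $\frac12$ to a ballast word, $\frac16$ to the left word, $\frac16$ to the right word, and $w_i/6$ to the counter word with label $i$. This defines $\mathbf p(\mathbf w)$ and proves a).

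In a balanced random run with this initial law, all guesses are almost surely correct. Indeed, suppose that they were correct before step $t$. The tape runs on the side towards which the head moves then pop the true new symbol. They have probability $\frac16$. By the first two lines of (7), each of the other two kinds chooses this symbol with probability $\frac16$, which is its whole probability.

**The inequalities.** Put $y=\mathbb P(\beta=1\mid\text{counter})$. Suppose that select$(i)$ has been issued for exactly the $i\in J$ since the last *clear* or *mix*. By the third and fourth lines of (7), a *mix* replaces $y$ by
$$
\tfrac12\Big(y+\sum_{i\in J}w_i\Big).
$$
At a *check*, the last line of (7) can be met if and only if $y\ge\frac12$.

For a listed vector $\mathbf c$, choose $k\ge1$ with all $|c_i|<2^{k-1}$. Let $J_l$ be the set of $i$ for which the $l$-th binary digit of $\frac12+2^{-k}c_i$ is $1$. We let the machine issue *clear*. Then, for $l=k,\dots,1$, it issues select$(i)$ for all $i\in J_l$, followed by *mix*. Finally it issues *check*. At that moment
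$$
y=\sum_{l=1}^k2^{-l}\sum_{i\in J_l}w_i=\tfrac12+2^{-k}\,\mathbf c^{\mathsf T}\mathbf w .
$$
So viability implies all listed inequalities.

Conversely, suppose that they hold and that $\mathbf w\ge0$. Use correct guesses and independent fair bits $\kappa$. At a check, let $\kappa'=1$ independently with probability $(1-y)/y$. The equalities for (7) hold, and the ballast completes a balanced random run. ∎

**Theorem 8.** *There is a rational stage $\mathsf S$ such that the following hold for every $d\ge1$ and every compact convex set $\mathcal C\subseteq\mathbb R^d$.*

*a) $\mathcal C=\mathcal C(\mathsf R,\mathsf S)$ for some rational affine root $\mathsf R$ if and only if $\mathcal C$ is effective. Such a root can be computed from a program for $\mathcal C$ and a rational $d$-simplex $\Delta\supseteq\mathcal C$. All blocks of its chains are completely positive for every $\mathbf v\in\Delta$.*

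*b) Whether or not $\mathcal C$ is effective, $\mathcal C=\mathcal C(\mathsf R,\mathsf S)$ for some affine root $\mathsf R$ with real coefficients. The pattern of this root depends only on $d$.*

*The chains constructed in a) and b) are chordal, and all their blocks have order three.*

*Proof.* Let $\mathsf S$ be the stage that Proposition 6 assigns to the system of Proposition 7.

a) Let $\mathcal C$ be effective, and let $\mathbf w(\mathbf v)$ be the barycentric coordinates with respect to $\Delta$. Each listed half-space can be written as $\mathbf c^{\mathsf T}\mathbf w(\mathbf v)\ge0$ with integral $\mathbf c$. By Propositions 6 and 7, the root $\mathsf R(\mathbf p(\mathbf w(\mathbf v)))$ has the stated properties.

Conversely, let $\mathcal C=\mathcal C(\mathsf R,\mathsf S)$ with $\mathsf R$ rational. Apply Lemma 1 to the sets
$$
\mathcal F_N=\{\mathbf v\in\Delta:\mathsf R(\mathbf v)\mathsf S^N\text{ is completable}\}.
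$$

b) After an affine change of variables, assume $\mathcal C\subseteq[0,1]^d$. Let $\mathcal H_1,\mathcal H_2,\dots$ be a computable list of all rational closed half-spaces. For a finite or infinite binary string $\xi$, put
$$
\mathcal C_\xi=[0,1]^d\cap\bigcap_{j:\,\xi_j=1}\mathcal H_j .
$$
Define
$$
\mathcal F_n=\bigcup_{\eta\in\{0,1\}^n}\big\{(\theta,\theta^2,\mathbf v):\ \theta\text{ begins with }\eta,\ \mathbf v\in\mathcal C_\eta\big\}.
$$
These compact semialgebraic sets decrease. Their intersection consists of the points $(\langle\xi\rangle,\langle\xi\rangle^2,\mathbf v)$ with $\xi$ infinite and $\mathbf v\in\mathcal C_\xi$. Its convex hull $\mathcal U\subseteq\mathbb R^{d+2}$ is effective by Lemma 1, so a) provides a rational root for $\mathcal U$.

By separation, $\mathcal C=\mathcal C_\xi$ for some infinite $\xi$. Since the parabola is strictly convex, $(\langle\xi\rangle,\langle\xi\rangle^2,\mathbf v)\in\mathcal U$ if and only if $\mathbf v\in\mathcal C_\xi$. It remains to fix the first two parameters of the root at these values. ∎

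## 5 Discussion of the theorem

We first draw the consequence for completability criteria.

**Corollary 9.** *Let $\mathsf S$ be the stage of Theorem 8. No algorithm decides, for a given rational root $\mathsf R$, whether $\mathsf R\mathsf S^N$ is completable for every $N$. This remains true for roots whose chains are chordal with completely positive blocks of order three. Moreover, the roots with a positive answer cannot be listed by a program.*

*Proof.* Given a program $e$, list the inequalities $0\le v\le1$, and list $v\ge1$ if and when $e$ halts. Theorem 8 a), with $\Delta=[0,1]$, computes a root $\mathsf R_e(v)$ such that
$$
\mathcal C(\mathsf R_e,\mathsf S)=\begin{cases}\{1\}&\text{if } e \text{ halts},\\ [0,1]&\text{otherwise.}\end{cases}\tag{8}
$$
Thus $\mathsf R_e(0)$ has a positive answer if and only if $e$ does not halt. The non-halting programs cannot be listed. ∎

Hence every sound system of finite, mechanically checkable certificates misses some chain that is completable for all $N$. Also, no computable function of the root bounds the first $N$ at which completability fails, since each single $N$ is decidable. In contrast, all chains in the corollary have positive semidefinite completions by [12].

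The block order three is the smallest possible. A chordal graph without triangles is a forest, and hence a block-clique graph. By [7], completability on such a pattern is decided by the blocks alone. For repeated data there are only finitely many different blocks.

The tests of Section 3 also give a statement about single finite matrices.

**Proposition 10.** *Given a 3-CNF formula in the variables $x_1,\dots,x_n$ and $d\in[0:n]$, one can construct in polynomial time a finite partial matrix $\mathsf M(\mathbf v)$ with the following properties. It is chordal with blocks of order three, and it is affine in $\mathbf v\in\mathbb R^d$ with rational coefficients. It is completable if and only if*
$$
\mathbf v\in\operatorname{conv}\{(x_1,\dots,x_d):\ \mathbf x\text{ satisfies the formula}\}.
$$

*Proof.* Use one register $X$, in a format whose window holds the shares of $x_1,\dots,x_n$. Test each clause with probability one, and test $x_i$ with probability $v_i$ for $i\le d$. By Theorem 5, a realization exists if and only if there is a random satisfying assignment with $\mathbb Ex_i=v_i$ for $i\le d$. Now apply Proposition 2.

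Each tested function depends on at most three groups, so the word $\eta$ of its test has bounded length. A test therefore has $O(n^2)$ branches with $O(n)$ adders each. By (2), each moment is a sum of polynomially many moments of at most three digits, with coefficients of $O(n)$ bits. Each such moment depends on a bounded number of random bits. ∎

The case $d=0$ shows that completion on these patterns is NP-hard under many-one reductions.

## 6 Application to sparse relaxations of completely positive programs

Let $\mathsf R(v)$ be a rational affine root with one parameter, and let $G_N$ be the specification graph of its chain with $N$ stages. Consider
$$
\begin{aligned}
\operatorname{val}_N&=\min\{v\in[0,1]:\ \mathsf R(v)\mathsf S^N\in\mathcal{CCP}_{G_N}\},\\
\operatorname{rel}_N&=\min\{v\in[0,1]:\ \mathsf R(v)\mathsf S^N\in\mathcal{PCP}_{G_N}\}.
\end{aligned}
$$
The first problem is a linear program over the completely positive cone, with sparsity pattern $G_N$ and identical stages. The second is its sparse relaxation in the sense of [9, 10].

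**Theorem 11.** *Let $\mathsf S$ be the stage of Theorem 8. Consider rational roots for which the chains are chordal with blocks of order three and all the problems above are feasible. No algorithm distinguishes between the following two cases:*

*i. $\operatorname{val}_N=\operatorname{rel}_N$ for every $N$;*

*ii. $\operatorname{val}_N-\operatorname{rel}_N\to1$ as $N\to\infty$.*

*Proof.* Use the roots $\mathsf R_e$ from (8). The value $v=1$ is always feasible. All blocks are completely positive at $v=0$, so $\operatorname{rel}_N=0$ for every $N$. The feasible sets of the first problem are nested compact intervals with intersection $\mathcal C(\mathsf R_e,\mathsf S)$. Hence $\operatorname{val}_N$ increases to the minimum of that set. By (8), case i holds if $e$ does not halt, and case ii holds if it does. ∎

In particular, no algorithm approximates the limiting relaxation gap with error less than $\frac12$, although the objective ranges only over $[0,1]$.

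## Conclusion and outlook

On chordal patterns with blocks of order two, completely positive completion is a local matter. With blocks of order three, one rational stage, repeated indefinitely, can impose any compact convex constraint on a suitable root. Checkable sufficient conditions, such as those sought in [10], therefore cannot be extended to a complete criterion for these chains.

Our results concern exact completion. The construction relies on singular blocks, and the stage is very large. It also uses a root that differs from the stage, and an index adjacent to all registers. We do not know whether undecidability persists with blocks of order three when there is no root, or when the pattern is pentadiagonal.
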